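# The Worst-Case Gap of Block Relaxations for Rank Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Larsson, Olsson, Bylow and Kahl treat structured missing data by penalizing the ranks of $K$ overlapping, fully observed blocks and replacing the cost of each block with its convex envelope. With one block this leaves the optimal value unchanged. We ask by what factor the value can drop when there are several.

We show that the factor is bounded in terms of the block layout alone. If no entry lies in three blocks and each block meets at most $\Delta$ others, the worst case is exactly $\Delta+1$. A chain of blocks therefore loses at most a factor 3. If blocks may use arbitrary rows and columns and each entry lies in at most $d$ of them, $2\le d\le K$, the worst case is $(eK/d)^{\Theta(d)}$. With unrestricted overlaps it is thus $2^{\Theta(K)}$. The lower bounds hold even when all blocks have the same rank penalty. The upper bounds come from an algorithm that computes one SVD per block.

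## 1 Block Relaxations and Their Gaps

In structure from motion and related problems, the observed entries of a measurement matrix $M$ tend to form large overlapping blocks. Let $B_i=R_i\times C_i$, $i=1,\dots,K$, be such blocks, and let $\mathcal P_i(X)$ be the submatrix of $X$ on $B_i$. Larsson et al. [10] propose to minimize

$$f(X)=\sum_{i=1}^K f_i(X),\qquad f_i(X)=\mu_i\operatorname{rank}(\mathcal P_i(X))+\|\mathcal P_i(X-M)\|_F^2, \tag{1}$$

where $\mu_i>0$. They prove that the convex envelope of $\mu\operatorname{rank}(X)+\|X-X_0\|_F^2$ is $\mathcal R_\mu(X)+\|X-X_0\|_F^2$, where

$$\mathcal R_\mu(X)=\sum_j\Big(\mu-\big[\sqrt\mu-\sigma_j(X)\big]_+^2\Big). \tag{2}$$

Applying this to every block gives the convex relaxation

$$f_{\mathcal R}(X)=\sum_{i=1}^K\Big(\mathcal R_{\mu_i}(\mathcal P_i(X))+\|\mathcal P_i(X-M)\|_F^2\Big). \tag{3}$$

Each term is the best possible convex lower bound on its block, but their sum need not be the envelope of $f$. We call $\min f/\min f_{\mathcal R}$ the **gap** of the instance, assuming that $M$ is nonzero on some block. In [10] the quality of (3) is evaluated numerically for seven blocks along a diagonal, and it is pointed out that the method accepts blocks with any rows and columns. This raises the question of how large the gap can be, and how it depends on the choice of blocks.

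Two parameters of the layout govern the answer. The **depth** is the largest number of blocks containing one entry. The **degree** is the largest number of other blocks that share an entry with a given block. For depth at most two and degree at most $\Delta$, we show that the worst gap is exactly $\Delta+1$. For blocks made of consecutive rows it is at most quadratic in $\Delta$.

Our main result is that general layouts behave very differently. With $K$ blocks and depth at most $d$, where $2\le d\le K$, the worst gap lies between $(eK/d)^{cd}$ and $(eK/d)^d$ for an absolute constant $c>0$. With unrestricted depth it stays exponential in $K$ even if a small constant fraction of the blocks at a time is convexified exactly.

Envelopes for other rank penalties are derived in [9,1], and [7] gives conditions under which a convexly constrained low rank problem has no duality gap. Convexifying several structures separately is known to lose something. For tensors, the sum of the envelopes differs from the envelope of the sum [17,3], and for sparse low rank matrices a sum of norms needs too many measurements [13]. General estimates such as those of [2,11] are additive and grow with the number of coupling constraints, which here is at least the number of shared entries. We know of no earlier multiplicative bound for (3), from above or below.

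The closest work in technique comes from circuit complexity. Razborov [16] compared the rank of a matrix with the ranks of blocks covering it. Pitassi and Robere [14,15] showed that this ratio can be exponential in the number of blocks. Their result does not by itself give a gap, since (1) never charges for the rank of the whole matrix. The gap comes from a second construction: a matrix of small nuclear norm that cannot be approximated in low rank *while keeping its zeros*. (Approximation with prescribed zeros is studied algebraically in [8].) We then use a matrix of Pitassi–Robere type to make (1) enforce those zeros.

**Notation.** We write $[n]=\{1,\dots,n\}$. The nuclear norm is $\|\cdot\|_*$, the elementwise and Kronecker products are $\odot$ and $\otimes$, and $J$ is an all-ones matrix. We use that $\operatorname{rank}(X\odot Y)\le\operatorname{rank}(X)\operatorname{rank}(Y)$ and $\|X\otimes Y\|_*=\|X\|_*\|Y\|_*$. From (2),

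$$\mathcal R_\mu(X)\le\min\big(\mu\operatorname{rank}(X),\ 2\sqrt\mu\,\|X\|_*\big). \tag{4}$$

A function and its convex envelope have the same infimum, so

$$0<\sum_i\min f_i\le\min f_{\mathcal R}\le\min f. \tag{5}$$

## 2 Stitching the Blocks Together

We begin with the upper bounds. Let $Z_i$ be the minimizer of $f_i$ obtained by discarding the singular values of $\mathcal P_i(M)$ below $\sqrt{\mu_i}$ and padding with zeros outside $B_i$. These matrices generally disagree on the overlaps.

To resolve this, give each covered entry an *owner*, chosen among the blocks containing it that have the largest $\mu_i$. Let $\chi_i$ be the 0/1 matrix of the entries owned by block $i$, and set

$$\hat X=\sum_i\chi_i\odot Z_i. \tag{6}$$

Cutting a low rank matrix along rectangles and counting the pieces is a familiar device; see for example [12].

**Lemma 1.** *Let $\kappa_i=\sum_j\operatorname{rank}(\mathcal P_j(\chi_i))$. Then $f(\hat X)\le(\max_i\kappa_i)\min f_{\mathcal R}$.*

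*Proof.* If $\mathcal P_j(\chi_i)\neq0$ then $\mu_j\le\mu_i$. Hence

$$\sum_j\mu_j\operatorname{rank}(\mathcal P_j(\hat X))\le\sum_{i,j}\mu_j\operatorname{rank}(\mathcal P_j(\chi_i))\operatorname{rank}(Z_i)\le\sum_i\kappa_i\,\mu_i\operatorname{rank}(Z_i).$$

An entry owned by block $i$ lies in at most $\kappa_i$ blocks, so

$$\sum_j\|\mathcal P_j(\hat X-M)\|_F^2\le\sum_i\kappa_i\|\mathcal P_i(Z_i-M)\|_F^2.$$

Adding the two gives $f(\hat X)\le\sum_i\kappa_i\min f_i$, and (5) completes the proof. □

**Theorem 1.** *Consider $K$ blocks with depth at most $d$ and degree at most $\Delta$. The owners can be chosen so that $f(\hat X)/\min f_{\mathcal R}$, and hence the gap, is at most*

*(i) $\sum_{s=0}^{d-1}\binom{\Delta}{s}$ for any layout;*

*(ii) $(\Delta+2)^2/2$ if every $R_i$ consists of consecutive rows;*

*(iii) $2(\Delta+1)\lceil\log_2 2K\rceil$ if every $R_i$ consists of consecutive rows and all $\mu_i$ are equal.*

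*Proof.* For (i) and (ii), number the blocks so that $\mu_1\ge\dots\ge\mu_K$, and give each entry to the first block that contains it. Then $\mathcal P_j(\chi_i)=0$ for $j<i$.

(i) Write $B_I=\bigcap_{k\in I}B_k$. Its indicator matrix $\mathbf 1_{B_I}$ has rank at most one, and

$$\chi_i=\sum_{I\subseteq[i-1]}(-1)^{|I|}\,\mathbf 1_{B_{I\cup\{i\}}}.$$

For $j\ge i$, the rank of $\mathcal P_j(\chi_i)$ is therefore at most the number of $I\subseteq[i-1]$ with $B_{I\cup\{i,j\}}\ne\emptyset$. Different pairs $(I,j)$ give different sets $I\cup\{i,j\}$. Each set counted consists of $i$ and at most $d-1$ of its neighbours, which bounds $\kappa_i$ as claimed.

(ii) Suppose that block $i$ meets $a$ earlier and $b$ later blocks. The earlier ones cut $R_i$ into at most $2a+1$ intervals, and the rows of $\chi_i$ are identical within each interval. Thus

$$\kappa_i\le(2a+1)(b+1)\le2(a+1)(b+1)\le(\Delta+2)^2/2.$$

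(iii) Now any choice of owners is allowed. The endpoints of the $R_i$ delimit at most $2K-1$ segments of rows. With $h=\lceil\log_2 2K\rceil$, each $R_i$ is a disjoint union of at most $2h$ dyadic intervals of segments. Split $B_i$ accordingly into pieces $T\times C_i$. List all pieces by decreasing number of segments, and give each entry to the first piece that contains it.

An earlier piece that meets $T\times C_i$ includes all the rows $T$. So each piece keeps a rectangle, $\operatorname{rank}(\chi_i)\le2h$, and $\kappa_i\le2h(\Delta+1)$. □

If only consecutive blocks overlap, as in the synthetic experiment of [10], we can take $d=\Delta=2$. Then (6) is a 3-approximation for (1), whatever the data and the length of the chain. At depth two the bound cannot be improved.

**Theorem 2.** *Let $\Delta\ge1$. Over instances of depth at most two and degree at most $\Delta$, the supremum of the gap is $\Delta+1$. It is approached with $\Delta+1$ blocks of consecutive rows and columns and all $\mu_i=1$.*

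*Proof.* The upper bound is Theorem 1(i). For the lower bound, let $\tau^2\ge\Delta+1$ with $\tau>0$, and take the rank one matrix

$$M_{ab}=\tau^{2(a-b)+1},\qquad 0\le a,b\le\Delta.$$

The blocks are the whole matrix and the disjoint strips $\{a\}\times\{a+1,\dots,\Delta\}$ for $a<\Delta$. Entries in the strips are at most $1/\tau$, so (4) gives $f_{\mathcal R}(M)\le1+2\Delta^{3/2}/\tau$.

If $X$ has a zero on the diagonal, then $f(X)\ge\tau^2\ge\Delta+1$. Otherwise let $T$ consist of $\Delta$ and all $a$ such that $X$ vanishes on strip $a$. The submatrix on $T\times T$ is triangular with nonzero diagonal, so $\operatorname{rank}(X)\ge|T|$. The remaining $\Delta+1-|T|$ strips have rank one, and again $f(X)\ge\Delta+1$. Now let $\tau\to\infty$. □

## 3 A Matrix with Expensive Zeros

By (4), the relaxation is cheap at a matrix of small nuclear norm. In contrast, a triangular pattern of zeros forces high rank for as long as the diagonal entries stay nonzero. A single diagonal is too small a part of a matrix to matter in the Frobenius norm. We therefore construct a matrix of small nuclear norm in which the diagonals of large triangular submatrices are spread evenly over many entries.

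Two known ideas enter. One is the standard way of writing "less than" as a disjoint sum of equality tests on prefixes. The other is that a sum of few equality tests has small nuclear norm, which was used in [5] to refute the log-approximate-rank conjecture.

**Lemma 2.** *There is an integer matrix $D$ of order $2^{210}$ whose Kronecker powers $D_k=D^{\otimes k}$, $k\ge1$, have the following property. There are a set $\Gamma_k$ of positions at which $D_k=1$, and a random list of positions $(x^a,y^a)$, $a=1,\dots,N_k$, with $N_k=2^{14k}$, such that*

*(i) each $(x^a,y^a)$ is uniformly distributed on $\Gamma_k$;*

*(ii) $D_k[x^a,y^b]=0$ whenever $a<b$;*

*(iii) $\|D_k\|_*\le8^{-k}\sqrt{N_k|\Gamma_k|}$.*

*Proof.* Index rows and columns by words of length 14 over an alphabet of size $Q=2^{15}$, and set

$$D[x,y]=1-\#\{i:x_i=y_i\}. \tag{7}$$

Let $\Gamma_1$ be the set of pairs that differ in all 14 places. The matrix $J$ and each of the 14 equality matrices has nuclear norm $Q^{14}$, so $\|D\|_*\le15\,Q^{14}$. Also $|\Gamma_1|=Q^{14}(Q-1)^{14}\ge Q^{28}(1-14/Q)$. Therefore

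$$\frac{N_1|\Gamma_1|}{\|D\|_*^2}\ge\frac{2^{14}-7}{225}>64,$$

which is (iii) for $k=1$.

The alphabet is large enough to contain all binary strings of lengths $1,\dots,14$ and a further symbol $*$. For $a\in\{0,1\}^{14}$, ordered lexicographically, define

$$y^a_i=a_1\cdots a_i,\qquad x^a_i=\begin{cases}a_1\cdots a_{i-1}1&\text{if }a_i=0,\\ *&\text{if }a_i=1.\end{cases}$$

Then $x^a_i=y^b_i$ exactly when $a$ and $b$ first differ at place $i$, with $a_i=0$ and $b_i=1$. This happens for one $i$ if $a<b$, and for none otherwise. Thus (ii) holds and $(x^a,y^a)\in\Gamma_1$.

Now choose an independent uniformly random permutation of the alphabet for each of the 14 places, and apply it to all the words $x^a$ and $y^a$. This preserves (7) and makes each $(x^a,y^a)$ uniform on $\Gamma_1$.

For general $k$, let $\Gamma_k=\Gamma_1^k$ and take the product of $k$ independent lists, ordered lexicographically. If $a<b$, the first factor in which they differ contributes a zero, which gives (ii). Properties (i) and (iii) pass directly to products. □

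To see what this achieves, suppose that $X$ were required to vanish wherever $D_k$ does. Its rank would be at least the number of nonzero entries $X[x^a,y^a]$, and taking expectations gives

$$\operatorname{rank}(X)\ge N_k\big(1-\|X-D_k\|_F^2/|\Gamma_k|\big).$$

With $\mu=|\Gamma_k|/N_k$, the cost $\mu\operatorname{rank}(X)+\|X-D_k\|_F^2$ is then at least $|\Gamma_k|$, whereas $\mathcal R_\mu(D_k)\le2\cdot8^{-k}|\Gamma_k|$.

It is tempting to use the whole matrix as one block and to cover the zeros with further blocks. With a common $\mu$ this fails: if the large block owns every entry, Lemma 1 bounds the gap by $K$. We need the rank of the whole matrix to be charged at a much lower rate than the ranks on the zero pattern.

## 4 Charging for Rank at a Lower Rate

The remedy is to replace the large block by a cover whose blocks see only a tiny fraction of the total rank. This section follows the method of Pitassi and Robere [14,15], which builds on Sherstov's pattern matrices [18]. We give full proofs because we need bounds on singular values as well as on ranks.

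### 4.1 An Inconsistent System of Parities

For $z\in\{\pm1\}^n$ and $S\subseteq[n]$, write $z^S=\prod_{j\in S}z_j$. The equations below are Tseitin's, and the lower bound on $q$ is Grigoriev's argument [6].

**Lemma 3.** *There is a constant $\delta>0$ such that the following holds for all large $n$. There are at most $n$ equations $z^{V_v}=s_v$, with $|V_v|=3$ and $s_v=\pm1$, and an integer $q\ge\delta n$, with two properties.*

*(i) On $\{\pm1\}^n$ we have $1=\sum_v\frac12(1-s_vz^{V_v})\,h_v(z)$, where the $h_v$ are multilinear and each monomial of $h_v$ has at most $q$ variables outside $V_v$.*

*(ii) There is a multilinear polynomial $p$ with coefficients in $\{0,\pm1\}$ and coefficient 1 on $z^{[n]}$, such that fixing the variables in any $V_v$ to values that violate equation $v$ leaves degree at most $n-q$.*

*Proof.* By [4], there is $\eta>0$ such that for every large even $\nu$, some 3-regular graph on $\nu$ vertices has $|\partial U|\ge\eta|U|$ for all vertex sets with $|U|\le\nu/2$. Here $\partial U$ is the set of edges leaving $U$. Such a graph is connected.

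Take $\nu=2\lfloor n/3\rfloor$ and label the edges by distinct elements of $[n]$. Let $V_v$ be the set of edges at vertex $v$. Put $s_v=-1$ at one vertex and $s_v=1$ elsewhere.

A *$k$-move at $v$* replaces a set $S\subseteq[n]$ satisfying $|S\setminus V_v|\le k$ by the symmetric difference $S\triangle V_v$. It is reversible and has sign $s_v$. The sign of a sequence of moves is the product of their signs. Let $q$ be the least $k$ for which some sequence of $k$-moves leads from $\emptyset$ to $\emptyset$ with sign $-1$. Such a $k$ exists, since we can move once at every vertex.

Fix such a sequence of $q$-moves. After $j$ moves, let $S_j$ be the current set, $\epsilon_j$ the sign so far, and $U_j$ the set of vertices used an odd number of times. Then $S_j=\partial U_j$ and $|S_j|\le q+3$. The last $U_j$ has empty boundary, and it is nonempty because the sign is $-1$. Hence it contains every vertex. Since $|U_j|$ changes by one at each move, some $U_j$ has size $\nu/2$. Thus $q+3\ge\eta\nu/2$, which gives $q\ge\delta n$ for a suitable $\delta$ and all large $n$.

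If move $j$ is made at $v$, then

$$\epsilon_{j-1}z^{S_{j-1}}(1-s_vz^{V_v})=\epsilon_{j-1}z^{S_{j-1}}-\epsilon_jz^{S_j}.$$

The right-hand sides sum to 2, which proves (i).

For (ii), let $\lambda(S)$ be the sign of any sequence of $(q-1)$-moves from $\emptyset$ to $S$, and let $\lambda(S)=0$ if there is none. This is well defined by the minimality of $q$. We have $\lambda(\emptyset)=1$, and $\lambda(S\triangle V_v)=s_v\lambda(S)$ whenever $|S\setminus V_v|<q$. Set

$$p(z)=\sum_{S\subseteq[n]}\lambda(S)\,z^{[n]\setminus S}.$$

When $z^{V_v}=-s_v$, the terms for $S$ and $S\triangle V_v$ cancel if $|S\setminus V_v|<q$. All other terms have degree at most $n-q$. □

It is important that the same $q$ appears in (i) and (ii), since the two occurrences will cancel in Section 5.

### 4.2 From Polynomials to Matrices

**Lemma 4.** *Let $n$ and $q$ be as in Lemma 3, and let $G$ be a power of two. There are a square integer matrix $A$ with $F=(2G)^{2n}$ entries and a family $\mathcal E$ of at most $n(2G)^6$ blocks, covering each entry at least once and at most $n$ times, such that*

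*(i) $\operatorname{rank}(Y)\ge G^n\big(1-\|Y-A\|_F^2/F\big)$ for every $Y$ of the same size as $A$;*

*(ii) the submatrix of $A$ on each $E\in\mathcal E$ has nuclear norm at most $2^n\sqrt{FG^{n-q}}$;*

*(iii) $J=\sum_{E\in\mathcal E}\psi_E$, where $\psi_E$ vanishes outside $E$ and has rank at most $2^nG^q$.*

*Proof.* Let $H$ be a Hadamard matrix of order $G$, and put

$$g=\begin{bmatrix}H&-H\\-H&H\end{bmatrix}.$$

This sign matrix has zero row and column sums. It has $G$ nonzero singular values, all equal. For $u,w\in[2G]^n$ let $z_j(u,w)=g[u_j,w_j]$, and define $A[u,w]=p(z(u,w))$.

A monomial $z^T$ becomes the Kronecker product with factor $g$ in the places $j\in T$ and factor $J$ elsewhere. This is a sign matrix with $G^{|T|}$ equal nonzero singular values. Different $T$ give orthogonal row spaces and orthogonal column spaces. Consequently $\|A\|_F^2\le2^nF$, and the term $T=[n]$ gives $A$ at least $G^n$ singular values equal to $\sqrt{F/G^n}$. The Eckart–Young theorem now gives (i).

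Form one block for each equation $v$ and each choice of $(u_j,w_j)_{j\in V_v}$ that violates it, leaving the other indices free. There are at most $(2G)^6$ blocks for each $v$. They are disjoint, and their union has indicator $\frac12(1-s_vz^{V_v})$.

On such a block, a monomial with $r$ variables outside $V_v$ has rank $G^r$. By Lemma 3(ii), the submatrix of $A$ therefore has rank at most $2^nG^{n-q}$. Its nuclear norm is at most $\sqrt{2^nG^{n-q}}\,\|A\|_F$, which gives (ii).

Finally, if $E$ belongs to equation $v$, let $\psi_E$ equal $h_v(z(u,w))$ on $E$ and zero elsewhere. Lemma 3(i) gives (iii), which also shows that every entry is covered. □

## 5 The Worst Case

### 5.1 Combining the Two Matrices

**Lemma 5.** *There are integers $n_0\ge1$ and $\alpha\ge2$ such that the following holds for all $n\ge n_0$ and $\ell\ge1$. Some instance with a common penalty $\mu$, at most $n2^{\alpha\ell}$ blocks and depth at most $2n$ satisfies*

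$$f_{\mathcal R}(M)\le2\sqrt\mu\sum_i\|\mathcal P_i(M)\|_*\le2^{-\ell n}\min f. \tag{8}$$

*Proof.* Let $m=2^{210\ell}$ be the order of $D_\ell$. Put $\beta=\lceil210/\delta\rceil$ and $G=2^{\beta\ell}$, so that $G^q\ge m^n$. Write $N=N_{\ell n}$ and $\Gamma=\Gamma_{\ell n}$, take $A$ from Lemma 4, and set

$$M=D_{\ell n}\otimes A,\qquad \mu=\frac{2^nG^{q-n}\,|\Gamma|F}{N}. \tag{9}$$

Since $D_{\ell n}=D_\ell^{\otimes n}$, we index its rows and columns by $x,y\in[m]^n$. A matrix $X$ of the size of $M$ then consists of *cells* $X_{xy}$ of the size of $A$. We use two kinds of blocks.

1. For each $E\in\mathcal E$, take all entries whose position within their cell lies in $E$.
2. For each $j\in[n]$ and $\xi\in[m]$, take all cells with $x_j=\xi$ and $D_\ell[\xi,y_j]=0$.

Each of these is a product of a row set and a column set. The first kind covers the whole matrix, and $M$ vanishes on the second kind. The depth is at most $2n$. The number of blocks is at most $n((2G)^6+m)\le n2^{\alpha\ell}$, with $\alpha=6\beta+211$.

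*Restoring the zeros.* Let $X$ be arbitrary. Let $\rho_1$ and $\rho_2$ be the sums of its ranks on the blocks of the first and second kind. By Lemma 4(iii), $X=\sum_E(J\otimes\psi_E)\odot X$. Each term involves only one block of $X$, so

$$\operatorname{rank}(X)\le2^nG^q\rho_1.$$

Let $\Pi_j$ be the 0/1 matrix marking the cells with $D_\ell[x_j,y_j]\neq0$. It has at most $m$ distinct rows, hence rank at most $m$. The matrix $X^+=\Pi_1\odot\dots\odot\Pi_n\odot X$ is obtained from $X$ by erasing the cells where $D_{\ell n}$ is zero. We have

$$X-X^+=\sum_{j=1}^n\Pi_1\odot\dots\odot\Pi_{j-1}\odot(J-\Pi_j)\odot X.$$

The support of $J-\Pi_j$ is the disjoint union of the blocks of the second kind with index $j$. Thus $\operatorname{rank}(X-X^+)\le m^n\rho_2$. Since $m^n\le G^q$,

$$\operatorname{rank}(X^+)\le2^nG^q(\rho_1+\rho_2). \tag{10}$$

*The value of the original problem.* Draw the random list of Lemma 2 for $k=\ell n$. The cells $X^+_{x^ay^b}$ form a block triangular submatrix of $X^+$, whose diagonal cells are those of $X$. By Lemma 4(i),

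$$\operatorname{rank}(X^+)\ge\sum_{a=1}^N\operatorname{rank}(X_{x^ay^a})\ge G^n\sum_{a=1}^N\Big(1-\frac{\|X_{x^ay^a}-A\|_F^2}{F}\Big).$$

Each $(x^a,y^a)$ is uniform on $\Gamma$, and there the cells of $M$ equal $A$. Taking expectations gives

$$\operatorname{rank}(X^+)\ge NG^n\Big(1-\frac{\|X-M\|_F^2}{|\Gamma|F}\Big). \tag{11}$$

Every entry lies in some block, so (9), (10) and (11) imply

$$f(X)\ge\mu(\rho_1+\rho_2)+\|X-M\|_F^2\ge|\Gamma|F. \tag{12}$$

*The value of the relaxation.* The first inequality in (8) follows from (4). Only blocks of the first kind contribute to the sum. On each of them, $M$ is the Kronecker product of $D_{\ell n}$ with a submatrix of $A$. Lemmas 2(iii) and 4(ii) give

$$\begin{aligned}
2\sqrt\mu\sum_i\|\mathcal P_i(M)\|_*
&\le2\sqrt{\frac{2^nG^{q-n}|\Gamma|F}{N}}\cdot n(2G)^6\cdot8^{-\ell n}\sqrt{N|\Gamma|}\cdot2^n\sqrt{FG^{n-q}}\\
&=2n(2G)^6\,2^{3n/2}\,8^{-\ell n}\,|\Gamma|F.
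\end{aligned}$$

Choose $n_0$ so that, for all $n\ge n_0$, Lemma 3 applies and $n2^{7+6\beta}\le2^{n/2}$. Then

$$2n(2G)^6\le\big(n2^{7+6\beta}\big)^\ell\le2^{\ell n/2}.$$

The previous bound is therefore at most $2^{-\ell n}|\Gamma|F$. Together with (12), this proves (8). □

We can now prove the main result. Let $\gamma(K,d)$ be the supremum of the gap over instances of any size with at most $K$ blocks and depth at most $d$, where blocks may use arbitrary rows and columns. Let $\gamma_=(K,d)$ be the same supremum restricted to equal penalties $\mu_i$.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $2\le d\le K$,*

$$\Big(\frac{eK}{d}\Big)^{cd}\le\gamma_=(K,d)\le\gamma(K,d)\le\sum_{s=0}^{d-1}\binom{K-1}{s}\le\Big(\frac{eK}{d}\Big)^{d}.$$

*In particular, the worst gap with $K\ge2$ blocks lies between $e^{cK}$ and $2^{K-1}$.*

*Proof.* The upper bounds follow from Theorem 1(i) with $\Delta=K-1$ and the usual estimate for binomial sums. For the lower bound, let $d_0=2^\alpha n_0$.

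If $d\ge d_0$, apply Lemma 5 with

$$n=\lfloor d/2^\alpha\rfloor\ge n_0,\qquad \ell=\lfloor\alpha^{-1}\log_2(K/n)\rfloor\ge1.$$

The instance has at most $K$ blocks and depth at most $d$. Moreover $n\ge d/2^{\alpha+1}$. Since $K/n\ge eK/d$, we also have $\ell\ge\log_2(eK/d)/(2\alpha)$. The gap is thus at least

$$2^{\ell n}\ge(eK/d)^{d/(\alpha2^{\alpha+2})}.$$

If $d<d_0$, Theorem 2 gives $\gamma_=(K,d)\ge K$, while $(eK/d)^d\le K^{2d_0}$. We can therefore take $c$ to be the smaller of $1/(\alpha2^{\alpha+2})$ and $1/(2d_0)$. □

All our lower bounds evaluate the relaxation at $X=M$. They therefore remain valid if one adds to both objectives the weighted residual term suggested in [10] for counting all entries equally often.

### 5.2 Convexifying Several Blocks at Once

A natural way to strengthen (3) is to take exact envelopes of groups of blocks. For $I\subseteq[K]$, let $f_I=\sum_{i\in I}f_i$ and let $f_I^{**}$ be its convex envelope. Choose weights $\omega_I\ge0$ on the sets with $|I|\le t$, such that $\sum_{I\ni i}\omega_I=1$ for every $i$. Then $\sum_I\omega_If_I^{**}$ is a convex lower bound on $f$, which we call a *relaxation of level $t$*. Level one is (3).

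**Theorem 4.** *There is $c'>0$ such that, for every large $K$, some instance with at most $K$ blocks and a common penalty has the following property. For every $t\ge1$, every relaxation of level $t$ has optimal value at most $t\,2^{t-c'K}\min f$.*

*Proof.* Use Lemma 5 with $\ell=1$ and $n=\lfloor K/2^\alpha\rfloor$. For $|I|\le t$, let $M_I$ agree with $M$ on $\bigcup_{i\in I}B_i$ and vanish elsewhere. Passing to a submatrix does not increase the nuclear norm, so inclusion–exclusion gives

$$\|M_I\|_*\le2^{t-1}\sum_{i\in I}\|\mathcal P_i(M)\|_*.$$

For all $X$ we have $f_I(X)\le t\big(\mu\operatorname{rank}(X)+\|X-M_I\|_F^2\big)$. Taking envelopes and evaluating at $M_I$ gives $f_I^{**}(M_I)\le t\,\mathcal R_\mu(M_I)$.

Translation by $M-M_I$ leaves $f_I$ unchanged, and hence also its envelope. Therefore $f_I^{**}(M)=f_I^{**}(M_I)$. By (4) and (8),

$$\sum_I\omega_If_I^{**}(M)\le t\,2^{t-1}\cdot2\sqrt\mu\sum_i\|\mathcal P_i(M)\|_*\le t\,2^{t-1-n}\min f.$$

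The claim follows with $c'=2^{-\alpha-1}$. □

## 6 Conclusions and Future Work

The worst-case quality of the block relaxation depends on how the blocks overlap. A chain loses at most a factor 3, and blocks of consecutive rows lose at most a polynomial factor. Arbitrary blocks can lose a factor exponential in their number, and joint convexification removes this only if the groups have size proportional to $K$. When blocks are selected automatically, it is therefore worth controlling depth and degree as well as coverage.

These are worst-case statements about the objective (1). The constant $c$ that our proof gives is very small and the hard matrices are enormous, so nothing here conflicts with the near tightness observed in [10]. A large gap shows that the convex lower bound is weak. It does not show that (1) is computationally hard, and we have not addressed the rank of the completed matrix.

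Two quantitative questions remain. For fixed $d\ge3$, we do not know whether the exponent in $\gamma(K,d)=O(K^{d-1})$ is sharp. For blocks of consecutive rows with a common penalty, the worst gap lies between $K$ and $2K\lceil\log_2 2K\rceil$, and we do not know whether the logarithm is needed.
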